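# Model-less Correction of Low-Rank Hankel Streams with Any Fraction Below One Half of Randomly Timed Bad Data

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper gives a polynomial-time algorithm that estimates the present value of a bounded stream with at most $r$ unknown, non-growing modes from a window of $L$ samples containing missing and bad data. It needs no incoherence, mode separation or trusted initial data. Suppose samples arrive independently with probability $p$, carry Gaussian noise of level $\sigma$, and are replaced with probability $\epsilon<1/2$ by adversarial values. When $pL$ exceeds $r^2$ by factors depending on $1-2\epsilon$ and on logarithms, the prediction error is $\sigma(r/\sqrt{pL}+\epsilon\sqrt r)$ up to such factors, and a lower bound matches it. Faults with worst-case timing obey a square-root law. Up to logarithms, $\sqrt{uL}/r$ faults among the last $u$ samples can be corrected for all $u$ at once, and this cannot be improved at any scale between $L/r^2$ and $L$. The algorithm is given $r$, the fault rates, and bounds on the amplitude and the noise.**

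***Index Terms*—bad data correction, missing data recovery, Hankel matrix, breakdown point, minimax rate**

## I. Introduction

Measurements of a linear dynamical system form a Hankel matrix of low rank. Hao, Wang, Chow, Farantatos and Patel [1] used this fact to clean synchrophasor streams without a system model. Their algorithm predicts each sample from a window of past data and replaces the measurements that are absent or far from the prediction. In experiments it copes with faults that strike all channels at consecutive instants. Its error bounds, however, assume that the estimated subspace is already accurate and incoherent. They do not say how much bad data a model-less method can remove, or how the answer depends on when the bad data occur.

Block-processing methods give partial answers under incoherence. Reference [2] corrects a small constant fraction of randomly located errors. References [3], [4] correct arbitrarily located errors whose fraction is at most of order $1/r$. These guarantees degrade with the incoherence parameter, which can be large for damped or clustered modes. They concern a whole block, whereas an online method needs accuracy at its newest end.

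The adaptive filters of [5]–[7] need no incoherence or separation, but they assume complete data without outliers. Reference [8] finds the optimal growth rate of undamped exponential sums beyond a fully observed interval. Randomly placed outliers of any rate below one half can be handled for polynomials [9], for periodic Fourier-sparse functions with query access [10], and for regression with known features [11]. In these three settings the subspace is known or is spanned by members of a known orthogonal family.

This paper treats arbitrary unknown modes in the closed unit disk, with a known bound on the amplitude. Up to logarithmic factors, it establishes three results.

1) *Breakdown point.* Any fixed fraction below one half of randomly timed bad data can be corrected in polynomial time, whatever its values, once about $r^2$ samples have arrived. The fraction does not depend on $r$, and one half is impossible. At a fixed arrival rate, the faults may come in simultaneous runs of length about $L/r^2$.

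2) *Square-root law.* Faults with arbitrary timing can be corrected if at most about $\sqrt{uL}/r$ of them lie among the last $u$ samples, for every $u$. This law joins the burst limit $L/r^2$ to the density limit $1/r$, and it is sharp at every scale between them.

3) *Optimal accuracy.* Under Gaussian noise, and with the bad fraction bounded away from one half, the algorithm attains the minimax prediction error for random losses, random bad data and worst-case faults together.

The algorithm alternates two convex programs. The first follows the adaptive filtering principle of [5], [6], and its analysis starts from the Christoffel function used in [7]. The second adapts the spectrally constrained weights and the moment relaxation of [11]. The new ingredients are a decay estimate for causal annihilating filters (Lemma 1) and a multiscale contraction that lets the two programs improve each other without identifying any mode.

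Section II describes the model, and Section III presents the algorithm. Section IV states the guarantees and the lower bounds. Section V concludes. Proofs are in the Appendix.

Notation: $C$ and $c$ denote positive absolute constants, and intervals consist of integers. For a sequence $f$ on an interval $A$, $\|f\|_A$ is its $\ell_2$-norm, and

$$\|f\|_{U(A)}=\max_{|z|=1}\Big|\sum_{j\in A}f_jz^j\Big|,\qquad \|f\|_{W(A)}=\min\Big\{\|\nu\|_{\rm TV}: f_j=\int_{|z|=1}z^j\,d\nu\ \text{ for } j\in A\Big\}.$$

We omit $A$ when it is clear. The second norm is the atomic norm of [12]. A filter is a Laurent polynomial $\varphi=\sum_k\varphi_kz^k$, identified with its coefficients, and $(\varphi\star f)_j=\sum_k\varphi_kf_{j+k}$. The norms $U$ and $W$ are invariant under conjugation. Writing $fg$ for the entrywise product, the definitions and Parseval's identity give

$$\begin{gathered}\max_j|f_j|\le\|f\|_W,\qquad \|fg\|_W\le\|f\|_W\|g\|_W,\qquad \Big|\sum_jf_jg_j\Big|\le\|fg\|_U\le\|f\|_U\|g\|_W,\\ \|\varphi\star f\|_W\le\min\{\|\varphi\|_U\|f\|_W,\ \|\varphi\|\,\|f\|\},\qquad \|\varphi\star f\|\le\|\varphi\|_U\|f\|.\end{gathered}\tag{1}$$

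## II. Low-Rank Hankel Streams with Missing and Bad Data

### A. Low-rank Hankel structure

Samples are indexed by their age $j=1,\dots,L$, so $x_1$ is the present value. Let $\mathcal X(r,M)$ consist of all $x\in\mathbb C^L$ with $\max_j|x_j|\le M$ such that, for some $\lambda_1,\dots,\lambda_r$ with $|\lambda_k|\le1$,

$$(\alpha\star x)_j=0\quad(1\le j\le L-r),\qquad \alpha(z)=\prod_{k=1}^r(1-\lambda_kz).\tag{2}$$

Every Hankel matrix of such a stream has rank at most $r$. By the Cayley–Hamilton theorem, (2) holds for each output channel of an autonomous linear system with $r$ states and spectral radius at most one. The modes may be repeated, arbitrarily close, or arbitrarily damped.

Each channel is processed separately. All guarantees are therefore entrywise, and they hold even when the faults hit all channels simultaneously.

### B. Missing and bad data

The ages are divided into a good set $G$, a bad set $D$, and the lost ages. For $j\in G$ we receive $y_j=x_j+\xi_j$, where $\xi_j$ is noise. For $j\in D$ we receive an arbitrary number $y_j$. The algorithm sees $G\cup D$ but not its division into $G$ and $D$.

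Let $p\in(0,1]$ be the nominal arrival rate and $\epsilon\in[0,1/2)$ the nominal bad fraction of the arrivals. Put $\theta=(1-\epsilon)p$ and $\gamma=1-2\epsilon$.

### C. Timing of the faults

Reference [1] recognizes bad data by the lack of temporal correlation in their values. We allow any values, including a replay of another low-rank stream, and restrict only the timing. Define

$$E(u)=\max\{\sqrt{uL}/r,\ L/r^2\}.$$

**Definition 1.** *The pattern $(G,D)$ is $(p,\epsilon,\beta)$-flat if, for every $u\le L$,*

$$\|1_G-\theta\|_{U([1,u])}\le\beta pE(u),\qquad \|1_D-\epsilon p\|_{U([1,u])}\le\beta pE(u).$$

**Definition 2.** *In the random model with parameters $(p,\epsilon,\beta,\sigma)$, each age is independently lost, bad or good with probabilities $1-p$, $\epsilon p$ and $\theta$. The noise is i.i.d. $\mathcal{CN}(0,\sigma^2)$ and independent of these labels. An adversary who sees the stream, the noise and the labels then picks a set $K$ with $|K\cap[1,u]|\le\beta pE(u)$ for all $u$. It relabels the ages in $K$ as lost or bad, and it chooses all the bad values.*

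## III. Online Algorithm for Correcting Bad and Missing Data

### A. Main idea

The algorithm is run on the current window at each instant. It keeps an estimate $\hat x$ of the window and improves it in rounds.

Each round first finds a filter that nearly annihilates the Hankel matrix of $\hat x$. Filtering need not reduce the error, but it bounds the error in the norm $W$. Such an error is too regular to hide in a flat set of faults, so the measurements can then be used to remove most of it. Each round halves the error bound until the noise floor is reached.

Near the present instant a filter has few newer samples to use. We therefore fix a power of two $n$ and cut the ages into the *blocks*

$$[1,2),\ [2,4),\ \dots,\ [n/2,n),\quad [n,2n),\ [2n,3n),\ \dots$$

Put $s_v=r/\sqrt{nv}$. Consider a block $B=[j_0,j_0+u)$. Let $\mathcal K_u$ be the convex set of filters with lags $-u/2<k<n$ such that

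$$\|\varphi\|_U\le4,\qquad\|\varphi\|^2\le C_0s_u,\qquad\sum_{k\ge v}|\varphi_k|^2\le C_0s_v\quad(1\le v\le n).$$

For powers of two $v\in[u,n]$, let $A_v=(j_0-u/2,\,j_0+3v)$. A residual $\rho$ on $A_n$ is measured by

$$\|\rho\|_*=\max_v\ \min_{\rho=f+g\text{ on }A_v}\big(\|f\|_{W(A_v)}+\sqrt{s_v}\,\|g\|_{A_v}\big).$$

The absolute constants $C_0$ and $c_0$ are fixed in Lemma 2.

---

**Algorithm 1** Model-less estimation of the present value

**Require:** $r,M,p,\epsilon$, a noise bound $\tau$, a parameter $\Lambda\ge\log(eL)$, a tolerance $\bar\beta$, and a final radius $\eta$.

**Initialization:** Set $\varrho=c_0\Lambda^{-4}$, $I=\lceil\log_2(e^\Lambda\sqrt{r/\varrho})\rceil$ and $\hat x=0$. Let $n$ be the largest power of two with $4(I+2)n\le L$.

**For** $i=0,\dots,I$, set $R_i=\max\{2^{-i}M\sqrt{r/\varrho},\,\eta\}$. Treat each block $B\subset[1,4(I+1-i)n)$, of length $u$, using the estimate $\hat x$ of the previous round:

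1. Let $\hat\varphi$ minimize $\|(1-\varphi)\star\hat x\|_*$ over $\mathcal K_u$. Set $\tilde x=\hat\varphi\star\hat x$ on $B$.
2. If $us_u\le\varrho/4$, call $B$ *short* and take $\tilde x$ as the new estimate on $B$.
3. Otherwise, run Subroutine 2 with $R=R_i$ and $\Delta=\bar\beta p/s_u$, and take $\tilde x+h$ as the new estimate on $B$.

**Output:** the value $x^{\rm out}=\tilde x_1$ from round $I$.

---

### B. Separating good data from bad data

Subroutine 2 looks for a correction $h$ together with trust weights $a_j\in[0,1]$ whose spectrum is flat. It is made convex by treating the products of $a$, $h$ and $\bar h$ as separate variables.

---

**Subroutine 2** Robust correction on a block $B$

For $j\in B$, the variables are $h_j,b_j\in\mathbb C$ and $a_j,d_j,q_j\in\mathbb R$. They define

$$P_j(z)=|z|^2-2\operatorname{Re}(\bar zh_j)+d_j,\qquad Q_j(z)=a_j|z|^2-2\operatorname{Re}(\bar zb_j)+q_j.$$

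With $\tilde y=y-\tilde x$, minimize

$$\sum_{j\in B\text{ received}}\ \max_{|\zeta|\le\tau}\Big[Q_j(\tilde y_j-\zeta)+2\operatorname{Re}\big(\bar\zeta(\tilde y_j-h_j)\big)-|\zeta|^2\Big]\tag{3}$$

subject to $0\le Q_j\le P_j$ on $\mathbb C$, $Q_j=0$ for lost $j$, and

$$\begin{gathered}\|h\|_W\le R,\qquad\|d\|_W\le R^2,\\ \|a-\theta\|_U\le\Delta,\qquad\|b-\theta h\|_U\le R\Delta,\qquad\|q-\theta d\|_U\le R^2\Delta.\end{gathered}\tag{4}$$

Return $h$, or $0$ if the program is infeasible.

---

### C. Parameter selection and cost

The values of $\bar\beta$ and $\eta$ are given in the proofs of the theorems. The norms $W$ and $U$ have semidefinite descriptions [12], and $0\le Q_j\le P_j$ is a pair of $2\times2$ matrix inequalities. Both programs are therefore convex and of size polynomial in $L$.

The proofs tolerate an additive error $\sqrt\varrho R_i$ in Step 1, an additive error $R^2\Delta$ in (3), and a factor of two in (4). Only the constants change. The ellipsoid method thus runs Algorithm 1 in time polynomial in $L$ and the bit length of the input.

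## IV. Theoretical Analysis

We first give a deterministic guarantee (Theorem 1), then the statistical rate (Theorem 2), and finally the lower bounds (Theorem 3).

**Theorem 1.** *Let $x\in\mathcal X(r,M)$, $\Lambda\ge\log(eL)$ and $L\ge Cr\Lambda$. Suppose that $|\xi_j|\le\tau$ on $G$ and that the pattern is $(p,\epsilon,\beta)$-flat with $\beta\le c\gamma\Lambda^{-9}$. Then, for all values of the bad data,*

$$|x^{\rm out}-x_1|\le Me^{-\Lambda}+C\gamma^{-1}\Lambda^2\sqrt r\,\tau.$$

The bound involves no property of the modes or of their relative strengths. Two kinds of patterns satisfy its hypothesis.

**Corollary 1.** *The flatness hypothesis of Theorem 1 holds in the following cases.*

*(a) The set $K$ of all lost or bad ages satisfies $|K\cap[1,u]|\le c\Lambda^{-9}E(u)$ for every $u$. Here one takes $p=1$ and $\epsilon=0$.*

*(b) The window is cut into fixed frames of at most $g\le c\gamma^2p^2\Lambda^{-19}L/r^2$ consecutive ages. Each frame is independently lost, bad or good with probabilities $1-p$, $\epsilon p$ and $\theta$. Here flatness holds with probability at least $1-e^{-\Lambda}$.*

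Part (a) is the square-root law. Part (b) lets almost half of the received data be bad in long consecutive runs.

**Theorem 2.** *Let $x\in\mathcal X(r,M)$ and $\Lambda\ge\log(eL)$. In the random model, assume*

$$r/\sqrt{pL}+\beta\le c\gamma\Lambda^{-10}.\tag{5}$$

*Then Algorithm 1 with $\tau=2\sigma\sqrt\Lambda$ does not read $y_1$, and with probability at least $1-e^{-\Lambda}$,*

$$|x^{\rm out}-x_1|\le\eta_L:=Me^{-\Lambda}+C\gamma^{-1}\Lambda^{10}\,\sigma\Big(\frac r{\sqrt{pL}}+\beta+\epsilon\sqrt r\Big).\tag{6}$$

For $M\ge\sigma$, the choice $\Lambda=\log(eLM/\sigma)$ makes the first term negligible. Since $x^{\rm out}$ is a prediction, it also serves as a bad data detector. On the event of the theorem, the test $|y_1-x^{\rm out}|>\eta_L+\tau$ never rejects a good sample, and it rejects every error larger than $2\eta_L+\tau$.

An event changes the state or the modes, so that (2) holds only on the last $L_*$ samples, with $L_*$ unknown. Lepski's comparison of windows [13] handles this case.

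Suppose $K$ contains at most $k$ of those samples. Fix $L_{\max}$ and $\Lambda\ge\log(eL_{\max})$. Call $L\le L_{\max}$ *admissible* if it is a power of two satisfying (5) with $\beta=kr^2/(pL)$. Run Algorithm 1 for every admissible $L$. Return $x_L^{\rm out}$ for the largest $L$ such that $|x^{\rm out}_L-x^{\rm out}_{L'}|\le2\eta_{L'}$ for all admissible $L'<L$.

**Corollary 2.** *Suppose some admissible length is at most $L_*$, and let $L_0$ be the largest such length. In the random model, with probability at least $1-2\Lambda e^{-\Lambda}$, the returned value is within $3\eta_{L_0}$ of $x_1$.*

Thus, once the shortest admissible window has passed, the method follows the new dynamics without knowing when the event occurred.

**Theorem 3.** *The following hold for all estimators, regardless of their cost.*

*(a) In the random model, let $pL\ge r^2$, $\beta\le1$ and $M\ge\sigma\sqrt r$. For every estimator that does not read $y_1$, some $x\in\mathcal X(r,M)$ and some adversary cause, with probability at least $1/4$, an error of at least*

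$$c\,\sigma\Big(\frac r{\sqrt{pL}}+\beta+\epsilon\sqrt{\frac r{\log(eL)}}\Big).$$

*(b) Let $k,\ell$ be positive integers with $\ell\le r/2$ and $u=k\ell<L$. Suppose the $k$ ages $1,1+\ell,\dots,1+(k-1)\ell$ are lost, and all others are good with noise bounded by $\tau$. Then the worst-case error over $\mathcal X(r,M)$ is at least*

$$\min\Big\{M,\ \frac\tau2\exp\Big(\frac{2rk}{3\sqrt{uL}}\Big)\Big\}.$$

*(c) In the random model with $\epsilon=1/2$, some $x\in\mathcal X(1,M)$ and some adversary cause an error of at least $M$ with probability at least $1/2$.*

Part (a) matches each of the three statistical terms in (6). In part (b), the exponent equals $\frac23k/E(u)$ when $u\ge L/r^2$. The pattern has at most $1+u'/\ell$ faults among the last $u'\le u$ samples, so Corollary 1(a) covers it when $k/E(u)$ and $r^2/L$ are below $c\Lambda^{-9}$. The passage from stable recovery to exponential noise amplification therefore occurs at $k\approx\sqrt{uL}/r$ for every spacing $\ell$.

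## V. Conclusion and Discussions

For bounded streams with $r$ non-growing modes, ignorance of the model does not lower the breakdown point of one half for randomly timed bad data, provided about $r^2$ samples are available. For worst-case timing, the number of correctable faults grows as the square root of their age.

The results have several limits. The logarithmic factors are large and have not been optimized. The algorithm costs much more than the singular value decomposition in [1], and it has not been tested on recorded data. Flatness is sharp in the worst case, but it is not necessary for every individual pattern. Growing modes, the first samples after an event, and long outages of a single channel are not covered.

## Appendix

### A. Proof of Theorem 1

We have $I\le C\Lambda$, and hence $n\ge cL/\Lambda\ge4r$. At most $2\Lambda$ powers of two lie in $[1,L]$, and $us_u\le r$ for $u\le n$. The proof uses three lemmas.

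**Lemma 1.** *Let $n\ge4r$ and let $\alpha$ be as in (2). There is a polynomial $F=\alpha\tilde F$ with $\deg\tilde F<n-r$ such that*

$$\|F\|_U\le1,\qquad\|F\|^2=1-r/n,\qquad\sum_{k\ge v}|F_k|^2\le Cs_v\quad(1\le v\le n).$$

*Proof.* We may assume that the $\lambda_k$ are distinct and $0<|\lambda_k|<1$. The general case follows by taking a convergent subsequence of the polynomials $F$, because the power series $F/\alpha$ then converge coefficientwise. Integrals and arc lengths on the unit circle refer to normalized measure.

*Construction.* Let $\mathbf v(z)=(1,z,\dots,z^{n-1})^T$, and let $\mathbf\Pi$ be the orthogonal projector onto the span of the vectors $\mathbf v(\lambda_k)$. As in [7], consider

$$T(z)=n^{-1}\mathbf v(z)^T(\mathbf I-\mathbf\Pi)\mathbf v(1/z).$$

On the circle, $T=n^{-1}\|(\mathbf I-\mathbf\Pi)\mathbf v(\bar z)\|^2\in[0,1]$, and $\int T=1-r/n$. By the Fejér–Riesz theorem, $T(z)=F(z)\overline{F(1/\bar z)}$ for a polynomial $F$ of degree below $n$ with no zero in the open disk. Since $T(1/\lambda_k)=0$ and $F(\bar\lambda_k)\ne0$, we get $F(1/\lambda_k)=0$. Hence $\alpha$ divides $F$, and only the tail bound remains.

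The function $H=-\log|F|^2\ge0$ is the Poisson integral of its boundary values. The set $\{T<1/2\}$ is a finite union of arcs $J$, with $\sum|J|\le2r/n$ and $T=1/2$ at their endpoints.

*Mass of one arc.* We claim that

$$\int_JH\le C|J|(1+n|J|).\tag{7}$$

If $f$ is analytic near the closed unit disk, $|f|\le1$ on the disk and $f(0)\ne0$, then

$$\int_{-1/2}^{1/2}-\log|f(t)|\,dt\le-C\log|f(0)|.\tag{8}$$

To see this, factor $f$ into a zero-free function bounded by one and finitely many Blaschke factors. Harnack's inequality gives (8) for the zero-free factor and for each Blaschke factor whose zero has modulus above $3/4$. For any other factor, the left side is bounded by an absolute constant, while minus the logarithm of its modulus at $0$ is at least $\log(4/3)$. Summing proves (8).

Let $z_0$ be an endpoint of $J$ and $\omega=2\pi|J|$. Apply (8) to $f(t)=e^{-2n\omega}F(z_0e^{2\mathrm i\omega t})$, which is bounded by one because $|F(z)|\le\max(1,|z|)^n$. This gives (7).

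*Tail bound.* Call $J$ long if $|J|\ge1/n$. We have $H\le2(1-T)$ where $T\ge1/2$. Together with (7), this shows that $H$ has mass at most $Cr/n$ outside the long arcs. A long arc carries mass at most $Cn|J|^2$.

On the circle of radius $\rho=1-1/v$, the Poisson kernel at angular distance $t$ is at most $C/(vt^2)$. The contribution $H_J$ of a long arc is therefore at most $Cn|J|^2/(vt^2)$ at angular distance $t$ from $J$. It follows that $\min(1,H_J)$ has mean at most $|J|+C|J|\sqrt{n/v}$ on that circle. Since $\min(1,\cdot)$ is subadditive,

$$\int\big(1-|F(\rho z)|^2\big)\le\int\min\{1,H(\rho z)\}\le C\frac rn+C\sqrt{\frac nv}\sum_J|J|\le Cs_v.$$

The left side is at least $\sum_k|F_k|^2(1-\rho^{2k})\ge(1-e^{-2})\sum_{k\ge v}|F_k|^2$. □

**Lemma 2.** *The constants $C_0,c_0$ can be chosen so that the following holds. Let $B=[j_0,j_0+u)$ be a block treated by Algorithm 1, and let $w=\hat x-x$. Suppose that*

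$$s_{|B'|}\,\|w\|_{B'}^2\le\varrho R^2\tag{9}$$

*for every block $B'$ meeting $(j_0-u,j_0+4n)$. Then Step 1 gives $\|\tilde x-x\|_{W(B)}\le R$.*

*Proof.* Let $V_v$ be the de la Vallée Poussin operator, which multiplies the $k$th coefficient by $\min\{1,(2-|k|/v)_+\}$. It satisfies $\|V_v\varphi\|_U\le3\|\varphi\|_U$.

*An exact filter.* Take $F$ from Lemma 1. Put $F^\flat=V_{u/4}F$ if $u\ge4$, and $F^\flat=F_0$ otherwise. On the circle define

$$\varphi^\circ=1-F\,\overline{F^\flat}=(1-|F|^2)+F\,\overline{(F-F^\flat)}.$$

Its lags lie in $(-u/2,n)$, and $\|\varphi^\circ\|_U\le4$. The second expression gives

$$\|\varphi^\circ\|\le\sqrt{r/n}+\|F-F^\flat\|\le C\sqrt{s_u}.$$

The filter $\overline{F^\flat}$ has no positive lags. The coefficients of $\varphi^\circ$ at lags $k\ge v\ge1$ thus involve only the $F_k$ with $k\ge v$, and their energy is at most $9\sum_{k\ge v}|F_k|^2$. Hence $\varphi^\circ\in\mathcal K_u$ for large $C_0$. Since $j_0\ge u$ and $j_0+4n\le L$, equation (2) gives $(1-\varphi^\circ)\star x=0$ on $A_n$.

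*Two bounds for every $\varphi\in\mathcal K_u$.* Put $\Gamma=\sqrt\varrho R$ and $A_v^+=(j_0-u,j_0+4v)$. This interval meets only blocks of length at most $4v$, and at most five of each length. Summing (9) over them gives $\sqrt{s_v}\|w\|_{A_v^+}\le C\Gamma$. In particular, $\|w\|_*\le C\Gamma$. We show that

$$\|(1-\varphi)\star w\|_*\le C\Lambda\Gamma,\qquad\|\varphi\star\rho\|_{W(B)}\le C\Lambda\|\rho\|_*\quad\text{for all }\rho.\tag{10}$$

For the first bound, fix $v$. Split $w$ into its part on $A_v^+$ and its parts on the shells $A^+_{2v'}\setminus A^+_{v'}$, where $v'=v,2v,\dots,n/2$. After filtering by $1-\varphi$, the first part has $\ell_2$-norm at most $C\Gamma/\sqrt{s_v}$. A shell affects $A_v$ only through lags above $v'$. By (1), its contribution has $W(A_v)$-norm at most $\sqrt{C_0s_{v'}}\,\|w\|_{A^+_{2v'}}\le C\Gamma$. Summing over the shells proves the first bound.

For the second, write

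$$\varphi=V_u\varphi+\sum_{v=2u,4u,\dots,n}(V_v-V_{v/2})\varphi.$$

The piece indexed by $v\ge u$ has $U$-norm at most $24$ and $\ell_2$-norm at most $C\sqrt{s_v}$. On $B$ it reads $\rho$ only within $A_v$. Decompose $\rho=f+g$ optimally there. By (1), the piece contributes at most $C\|f\|_W+C\sqrt{s_v}\|g\|\le C\|\rho\|_*$. Summing proves the second bound.

*Conclusion.* Let $\rho=(1-\hat\varphi)\star x$. The optimality of $\hat\varphi$ and (10) give

$$\|\rho\|_*\le\|(1-\varphi^\circ)\star w\|_*+\|(1-\hat\varphi)\star w\|_*\le C\Lambda\Gamma.$$

Filters commute, so $(1-\varphi^\circ)\star\rho=0$ on $B$. Thus $x-\tilde x=\varphi^\circ\star\rho-\hat\varphi\star w$ on $B$. By (10), its $W(B)$-norm is at most $C\Lambda^2\Gamma=C\sqrt{c_0}\,R$, which is at most $R$ for small $c_0$. □

In the next lemma, all sets, sums and norms are restricted to $B$. Define

$$N(w)=\Big|\sum_{j\in G}\bar\xi_jw_j\Big|+\tau\sum_{j\in D}|w_j|.$$

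**Lemma 3.** *Suppose that $\|x-\tilde x\|_W\le R$, that $|\xi_j|\le\tau$ on $G$, and that*

$$\|1_G-\theta\|_U\le\Delta,\qquad\|1_D-\epsilon p\|_U\le\Delta.\tag{11}$$

*Then Subroutine 2 is feasible, and the new error $w=\tilde x+h-x$ satisfies $\|w\|_W\le2R$ and*

$$\gamma p\|w\|^2\le2N(w)+8R^2\Delta.\tag{12}$$

*Proof.* Let $h^\circ=x-\tilde x$. By (1) and (11), the choice $P_j(z)=|z-h_j^\circ|^2$, $Q_j=1_G(j)P_j$ is feasible. At this point a good sample contributes $|\xi_j|^2$ to (3). A bad sample contributes $\Psi(\tilde y_j-h_j^\circ)$, where

$$\Psi(z)=\max_{|\zeta|\le\tau}\big[2\operatorname{Re}(\bar\zeta z)-|\zeta|^2\big]$$

is the Huber loss. It is $2\tau$-Lipschitz.

Now consider the minimizer, for which $w=h-h^\circ$ and $\|w\|_W\le2R$. Taking $\zeta=\xi_j$ shows that a good sample contributes at least

$$Q_j(h_j^\circ)+|\xi_j|^2-2\operatorname{Re}(\bar\xi_jw_j).$$

Since $Q_j\ge0$, a bad sample contributes at least $\Psi(\tilde y_j-h_j^\circ)-2\tau|w_j|$. Comparing the two objective values gives

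$$\sum_{j\in G}Q_j(h_j^\circ)\le2N(w).$$

Put $S=\sum_{j\in B}P_j(h_j^\circ)$. Since $P_j\ge0$, we have $d_j\ge|h_j|^2$, and hence $S\ge\|w\|^2$. Expanding $Q_j-\theta P_j$ and using the second line of (4) yields

$$\sum_{j\in B}Q_j(h_j^\circ)\ge\theta S-4R^2\Delta.$$

The sequence $P_j(h_j^\circ)$ has $W$-norm at most $4R^2$. Therefore, by (11),

$$\sum_{j\in D}Q_j(h_j^\circ)\le\sum_{j\in D}P_j(h_j^\circ)\le\epsilon pS+4R^2\Delta.$$

Lost ages have $Q_j=0$, and $\theta-\epsilon p=\gamma p$. The last three displays give (12). □

*Proof of Theorem 1.* We show by induction that, at the start of round $i$, inequality (9) holds with $R=R_i$ for all blocks in $[1,4(I+2-i)n)$. For $i=0$ this follows from $s_uuM^2\le rM^2$.

Given the claim for $i$, Lemma 2 applies to every block treated in round $i$. Since $R_{i+1}\ge R_i/2$, it suffices to show that the new error on each such block satisfies

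$$s_u\|w\|^2\le\varrho R^2/4.\tag{13}$$

Once this is proved, Lemma 2 in round $I$ gives

$$|x^{\rm out}-x_1|\le R_I\le Me^{-\Lambda}+\eta.\tag{14}$$

On a short block, $s_u\|w\|^2\le us_uR^2$, so (13) holds. On any other block,

$$1/s_u=(us_u)\,n/r^2\ge c\Lambda^{-5}L/r^2.$$

Also $j_0+u\le C\Lambda u$ and $L\le C\Lambda n$. These facts give

$$E(j_0+u-1)\le C\Lambda^5/s_u.\tag{15}$$

Set $\bar\beta=\gamma\varrho/192$. A block is the difference of two initial intervals. Hence flatness, (15) and $\beta\le c\gamma\Lambda^{-9}$ imply (11).

Since $\bar\beta\le us_u$, we have $\Delta\le pu$, so the block contains at most $3pu$ received samples. By (11), the sum of $|w_j|^2$ over them is at most $p\|w\|^2+8R^2\Delta$. Using $2\tau|w_j|\le\frac\gamma2|w_j|^2+2\tau^2/\gamma$, we obtain

$$2N(w)\le\tfrac12\gamma p\|w\|^2+4R^2\Delta+6pu\tau^2/\gamma.$$

With (12), this gives

$$s_u\|w\|^2\le24\bar\beta R^2/\gamma+12r\tau^2/\gamma^2.$$

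The first term equals $\varrho R^2/8$. The second is at most $\varrho R^2/8$ when $R\ge\eta:=C\gamma^{-1}\Lambda^2\sqrt r\,\tau$. This proves (13). □

### B. Proof of Theorem 2

We use the following standard fact. Let $Z$ be the supremum, over a separable family, of sums of independent centered real terms. If the terms are bounded by one and each sum has variance at most $V$, then

$$Z\le2\mathbb EZ+C(\sqrt{Vt}+t)\tag{16}$$

with probability at least $1-e^{-t}$ [15].

*Proof of Theorem 2.* Put $\beta_0=r/\sqrt{pL}$ and $\bar\beta=C\Lambda^{11/2}(\beta_0+\beta)$. Condition (5) implies $L\ge Cr\Lambda$ and $s_1\le\varrho/4$. The block $\{1\}$ is thus short, and $y_1$ is not read. By the induction in Appendix A, it suffices to prove (13) on the blocks that are not short.

With probability at least $1-Le^{-4\Lambda}$, all $|\xi_j|\le\tau$. Fix a block that is not short. Let $G_0,D_0$ be its good and bad sets before the adversary acts, and put $\Delta_0=\sqrt{pu\Lambda}+\Lambda$.

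Suppose the $f_j$ are independent and centered, with $|f_j|\le1$ and $\mathbb E|f_j|^2\le p$. Then $\|f\|_U\le C\Delta_0$, both in expectation and with probability at least $1-e^{-4\Lambda}$. This is Bernstein's inequality on a grid of $8u$ points of the circle, where a polynomial of degree below $u$ attains at least half of its maximum. Apply this bound to the three sequences

$$1_{G_0}-\theta,\qquad1_{D_0}-\epsilon p,\qquad\tau^{-1}1_{G_0}\,\xi\,1_{\{|\xi|\le\tau\}}.$$

Next let

$$Z=\sup\Big\{\sum_j(1_{D_0}(j)-\epsilon p)|f_j|:\ f\text{ real},\ \|f\|_W\le1\Big\},$$

and let $\chi_j$ be independent random signs. Symmetrization and the contraction principle for the 1-Lipschitz map $|\cdot|$ [14, Ch. 11] give

$$\mathbb EZ\le2\,\mathbb E\sup_f\sum_j\chi_j1_{D_0}(j)f_j\le2\,\mathbb E\|\chi1_{D_0}\|_U\le C\Delta_0.$$

By (16), $Z\le C\Delta_0$ with probability at least $1-e^{-4\Lambda}$. There are at most $L$ blocks, so all these events hold together with probability at least $1-5Le^{-4\Lambda}\ge1-e^{-\Lambda}$.

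We have $\sqrt{pu}\le\beta_0pE(u)$ and $1\le\beta_0^2pE(u)$. Since $\beta_0\sqrt\Lambda\le1$, inequality (15) gives

$$\Delta_0+|K\cap B|\le C\Lambda^{11/2}(\beta_0+\beta)\,p/s_u.$$

Relabeling changes the norms in (11) by at most $|K\cap B|$. It changes $N(w)$ by at most $2\tau|K\cap B|\,\|w\|_W$. Apply the bound on $Z$ to the real and imaginary parts of $w$. If the constant in $\bar\beta$ is large enough, we obtain (11) and

$$N(w)\le\sqrt2\,\epsilon p\tau\sqrt u\,\|w\|+\tau\Delta\|w\|_W\qquad\text{for all }w.$$

This bound is uniform in $w$, so it applies in every round although the data are reused. Substituting it into (12) and solving the quadratic inequality gives

$$s_u\|w\|^2\le9\epsilon^2\tau^2r/\gamma^2+16\bar\beta R(R+\tau)/\gamma.$$

By (5), $16\bar\beta/\gamma\le\varrho/12$. Hence (13) holds whenever

$$R\ge\eta:=C\gamma^{-1}\tau\big(\Lambda^4\bar\beta+\Lambda^2\epsilon\sqrt r\big).$$

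Now (14) gives (6). □

### C. Proof of Theorem 3

Let $T_d$ denote the Chebyshev polynomial of degree $d$.

*Proof of (a).* Suppose a stream with $x_1=A$ and the zero stream produce data laws within total variation $1/2$. Then every estimator errs by at least $A/2$, with probability at least $1/4$, for one of them. We construct such a stream for each of the three terms. Each has amplitude $A\le M$. We use the fact that $\mathcal{CN}(a,\sigma^2)$ and $\mathcal{CN}(0,\sigma^2)$ have divergence $|a|^2/\sigma^2$ and total variation at most $|a|/\sigma$.

*First term.* The polynomial

$$f(t)=\frac{1-T_r(1-2t/L)}{2r^2t/L}$$

has degree $r-1$ and $f(0)=1$. On $(0,L]$ it satisfies $0\le f(t)\le\min\{1,L/(r^2t)\}$, so $\sum_{t=1}^{L-1}f(t)^2\le2L/r^2$. Take $x_j=Af(j-1)$ with $A=\sigma r/(2\sqrt{pL})$, and let the adversary alter nothing. The divergence between the two data laws is at most $1/2$, and Pinsker's inequality applies.

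*Second term.* Let $x_j=A=\beta\sigma/10$ when $j\equiv1\pmod r$, and $x_j=0$ otherwise. This stream is annihilated by $1-z^r$. Couple its samples with those of the zero stream so that they differ only at these ages, each time with probability at most $\beta/10$. Let $K$ be the set of received ages $j\ge2$ at which they differ. Then $\mathbb E|K\cap[1,u]|\le\beta pu/(10r)$.

Put $u_i=2^{-i}L$. By Markov's inequality, the probability that $|K\cap[1,u_i]|>\beta p\sqrt{u_{i+1}L}/r$ for some $i\ge0$ is at most

$$\frac{\sqrt2}{10}\sum_{i\ge0}2^{-i/2}<\frac12.$$

Otherwise $K$ is allowed by Definition 2, and the adversary can make the two records identical.

*Third term.* By Hoeffding's inequality for uniform random points of the circle, there are $z_1,\dots,z_r$ of modulus one with

$$\Big|\frac1r\sum_kz_k^t\Big|\le C\sqrt{\log(eL)/r}\qquad(1\le t<L).$$

Take $x_j=(A/r)\sum_kz_k^{j-1}$ with $A=c\epsilon\sigma\sqrt{r/\log(eL)}$. At every age $j\ge2$, the densities $f_0,f_1$ of a good sample under the two streams are within total variation $\epsilon$. The function $(1-\epsilon)\max(f_0,f_1)$ therefore has mass at most one. As in [16], the laws of the bad values can then be chosen to make the two mixtures equal. □

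*Proof of (b).* Put $d=\lfloor r/\ell\rfloor-1\ge r/(3\ell)$. Define

$$x_j=\tau\,T_d\Big(\frac{L+u-2(j-1)}{L-u}\Big)\quad\text{if }j\equiv1\pmod\ell,$$

and $x_j=0$ otherwise. This stream is annihilated by $(1-z^\ell)^{d+1}$, whose degree is at most $r$. It satisfies $|x_j|\le\tau$ at every received age, and

$$\max_j|x_j|=x_1\ge\frac\tau2\left(\frac{1+\sqrt{u/L}}{1-\sqrt{u/L}}\right)^d\ge\frac\tau2\exp\Big(\frac{2rk}{3\sqrt{uL}}\Big).$$

If $x_1>M$, scale the stream down so that $x_1=M$. The all-zero record is consistent with both $x$ and $-x$. □

*Proof of (c).* Take the constant streams $M$ and $-M$. In each case let the bad values be noisy samples of the other stream. The two data laws coincide. □

### D. Proofs of Corollaries 1 and 2

*Proof of Corollary 1.* In case (a), both norms in Definition 1 are at most $|K\cap[1,u]|$.

In case (b), each exponential sum in Definition 1 is a sum of independent centered terms, one for each frame. Each term is bounded by the length of its frame within $[1,u]$, and the squares of these lengths add up to at most $gu$. Apply Hoeffding's inequality on a grid of $8u$ points for every $u\le L$. With probability at least $1-e^{-\Lambda}$, all the norms are at most $C\sqrt{gu\Lambda}$. The pattern is then flat with $\beta=Cp^{-1}r\sqrt{g\Lambda/L}$, which meets the requirement of Theorem 1. □

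*Proof of Corollary 2.* By Theorem 2, with probability at least $1-2\Lambda e^{-\Lambda}$, inequality (6) holds for all admissible $L\le L_0$. The bound $\eta_L$ is nonincreasing in $L$, so $L_0$ passes the comparison. The selected length is therefore at least $L_0$. Its output is within $2\eta_{L_0}$ of $x^{\rm out}_{L_0}$, and hence within $3\eta_{L_0}$ of $x_1$. □
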